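# Mixed Neighborhoods Suffice to Identify the Label Noise Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise transition matrix describes how clean labels are corrupted, and many methods for learning with noisy labels need to know it. Zhu, Song and Liu (2021) showed that the noisy labels of an instance and its two nearest neighbors determine this matrix, provided the three always share a true class. We prove that exact identification survives when neighborhoods mix classes, with unknown dependence among the neighbors. Suppose each instance has two same-class points somewhere among its $k$ nearest neighbors. Then, for every $k\ge2$ and any number of classes, each of the following conditions suffices: 1) a vote among the neighbors, with unknown weights, returns the true class; 2) slightly more than a third of the neighbors share that class; 3) in each class, at least half of the neighborhoods are pure. Each condition gives the earlier theorem at $k=2$. We show that two same-class neighbors cannot be reduced to one, and that a third cannot be reduced to a quarter. We also give a finite-sample bound that allows overlapping neighborhoods and a small fraction of arbitrary ones.

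## 1. Introduction

Loss correction removes the bias caused by noisy labels when the noise transition matrix $T$ is known (Patrini et al., 2017). The difficulty is to learn $T$ without clean labels.

Zhu et al. (2021) proposed counting agreements and disagreements, called consensuses, among the noisy labels of nearby instances. Their main theorem states that third-order consensuses determine a nonsingular and informative $T$ under *2-NN label clusterability*: every instance has the same true class as its two nearest neighbors.

This condition is demanding. For representations trained on noisy CIFAR labels, Table 3 of that paper shows that 11% to 35% of the triples violate it. The violations also break the proof. Once a neighborhood contains several classes, its noisy labels need not be independent given the class of its center.

In this paper we treat the whole joint law of the clean labels in a neighborhood as unknown, and identify it together with $T$. Our contributions are as follows.

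- We prove uniqueness under any one of three conditions that allow mixed neighborhoods (Theorem 1). No genericity or independence among the clean labels is assumed. For every $k\ge3$, the first condition is strictly weaker than 2-NN label clusterability.
- We construct counterexamples that limit how far these conditions can be relaxed (Proposition 1).
- We bound the estimation error for a general $T$ by a multiple of the sampling error plus the fraction of violating neighborhoods (Theorem 2).

### 1.1 Related Works

The closest work is Zhu et al. (2021), from which we take the consensus approach and the assumptions on $T$. Liu et al. (2023) recovered its identifiability result from Kruskal's theorem (Kruskal, 1977; Allman et al., 2009) and showed that two noisy labels are insufficient. Zhu et al. (2022) adapted the estimator to lower-quality features.

A second line of work weakens the rank condition. It includes sharp group sizes for mixtures (Vandermeulen & Scott, 2019; Vandermeulen & Saitenmacher, 2022) and extensions of Kruskal's theorem (Lovitz & Petrov, 2023; Wang & Yuan, 2026). These results identify a sum of product distributions. They cover mixed neighborhoods if the neighbors are independent given the center's class, which we do not assume. Taking the entire clean pattern as the latent class does not help in general. Two patterns that differ in one position merge into a single product term, so that decomposition is not unique.

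Identification from zeros in a tensor appears in non-independent component analysis (Mesters & Zwiernik, 2022; Ribot et al., 2025), where whitening leaves an orthogonal unknown. Nonnegative Tucker decompositions are identifiable when the factors are sufficiently sparse (Saha et al., 2025). Here the unknown change of basis need not be orthogonal, and $T$ may be dense. Other estimators use the features to learn posteriors or selection rules (Li et al., 2021; de Juan et al., 2026), whereas we use them only to list neighbors. Finally, our proof counts sign changes, a classical technique for mixtures (Lindsay & Roeder, 1993).

## 2. Preliminaries

### 2.1 Our Setup

**Clean/Noisy tuples.** There are $K\ge2$ classes and $k\ge2$ neighbors. Let $Y_0$ be the clean label of an instance and $Y_1,\dots,Y_k$ those of its neighbors. Write
$$Q(i,y)=\mathbb P\big(Y_0=i,\ (Y_1,\dots,Y_k)=y\big),\qquad p_i=\mathbb P(Y_0=i).$$
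We assume $p_i>0$ for all $i\in[K]$. Given the clean labels, the noisy labels $\widetilde Y_0,\dots,\widetilde Y_k$ are independent, and $\mathbb P(\widetilde Y_t=j\mid Y_0,\dots,Y_k)=T_{Y_t,j}$.

**Mates.** Neighbor $t$ is a *mate* if $Y_t=Y_0$. A tuple is *pure* if all $k$ neighbors are mates.

### 2.2 Clusterability with Mixed Neighborhoods

**Definition 1.** Each of the following families consists of the laws $Q$ under which there are almost surely at least two mates and the stated condition holds.

- **Vote clusterability** ($\mathcal C_{\rm vote}$). There are weights $\omega_1,\dots,\omega_k\ge0$ such that, almost surely, $Y_0$ is the unique class $i$ maximizing $v_i=\sum_{t=1}^k\omega_t\mathbf 1\{Y_t=i\}$.
- **Share clusterability** ($\mathcal C_{\rm share}$). Almost surely there are at least $s_k$ mates, where $s_k$ is the least integer with $3s_k\ge2\lceil k/2\rceil+2$.
- **Half-pure clusterability** ($\mathcal C_{\rm pure}$). For every class $i$, we have $Q(i,i,\dots,i)\ge p_i/2$.

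With equal weights, the first condition says exactly that the $k$-NN rule on clean labels is correct without ties. Two mates are then automatic. The second condition lets the true class lose the vote: two mates out of four, or four out of ten, are enough. The third lets half of the tuples of each class be arbitrary, apart from their two mates.

**Comparison to 2-NN clusterability.** For $k=2$, all three conditions are 2-NN label clusterability. For larger $k$, that condition is the special case $\omega=(1,1,0,\dots,0)$ of the first.

## 3. High-Order Consensuses in Mixed Neighborhoods

### 3.1 Warm-up: A Binary Example

Take labels $\pm1$ with flip probability $e<1/2$, and $k=3$. Suppose exactly one neighbor, in a uniformly random position, is not a mate. The vote is always correct, but only a third of the 2-NN triples are pure. Moreover,
$$\mathbb E[\widetilde Y_1\widetilde Y_2]=-(1-2e)^2/3<0.$$
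Under 2-NN clusterability this expectation is an average of squares. So the consensus equations of Zhu et al. have no solution here.

To see why $T$ is still determined, take any binary $Q$ with two mates out of three. Let $r$ count the neighbors of class $+1$, and put $F_\pm(\tau)=\mathbb E[\tau^r\mathbf 1\{Y_0=\pm1\}]$. Then $F_+$ involves only $\tau^2,\tau^3$, and $F_-$ only $1,\tau$. A nonzero linear combination has at most one sign change, so it has no positive double root. We will see that a competing matrix with a row outside the segment between the true rows would force such a root, because the competitor also has two mates.

### 3.2 The General Form

For a $K\times K$ matrix $A$, define
$$(Q*A)(j_0,\dots,j_k)=\sum_{i_0,\dots,i_k}Q(i_0,\dots,i_k)\prod_{t=0}^kA_{i_tj_t}.$$
Then $(Q*A)*B=Q*(AB)$. Let $c$ be the joint law of the noisy labels. Its marginals are the consensuses of all lower orders.

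> **Consensus Equations**
> $$c=Q*T.\tag{1}$$

### 3.3 The Estimator

Fix one of the three families and call it $\mathcal C$. A pair $(T',Q')$ is *feasible* if $T'$ is row-stochastic, $T'_{ii}\ge T'_{ij}$ for all $i,j$, and $Q'\in\mathcal C$. Given $N$ examples, there are three steps.

- **Step 1:** List the $k$ nearest neighbors of each example.
- **Step 2:** Compute the empirical law $\hat c$ of all $N$ noisy tuples.
- **Step 3:** Return a feasible pair $(\hat T,\hat Q)$ minimizing $\|\hat c-Q'*T'\|_2$.

A minimizer exists because each family is compact. For $\mathcal C_{\rm vote}$, membership depends only on the support and passes to smaller supports, so this family is a finite union of faces of a simplex. Our guarantees concern a global minimizer, and we make no claim about running time.

## 4. Theoretical Guarantees

### 4.1 Uniqueness of Solution

We keep the two assumptions of Zhu et al. (2021).

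**Assumption 1** (Nonsingular $T$). $\operatorname{rank}T=K$.

**Assumption 2** (Informative $T$). $T_{ii}>T_{ij}$ whenever $j\ne i$.

**Theorem 1.** *Let $K,k\ge2$, and let $\mathcal C$ be any one of $\mathcal C_{\rm vote}$, $\mathcal C_{\rm share}$, $\mathcal C_{\rm pure}$. Suppose $Q\in\mathcal C$ and Assumptions 1 and 2 hold. Then $(T,Q)$ is the only feasible solution of (1) with positive class priors.*

*The restriction to positive priors can be dropped if $Q\in\mathcal C_{\rm vote}$, or if $Q(i,\dots,i)>0$ for all $i$.*

A competing solution is not assumed nonsingular, and in $\mathcal C_{\rm vote}$ it may use different weights. At $k=2$ the statement is Theorem 1 of Zhu et al. (2021). The proof is in Appendix A.

**Challenges.** A diagonal $Q$ has $K-1$ free parameters. Ours can have exponentially many in $k$, and they could in principle absorb a change in $T$. The next result, proved in Appendix B, shows that this happens under weaker conditions.

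**Proposition 1.** *For every $K\ge2$, and in each case below, there are pairs $(T,Q)$ and $(T',Q')$ with $T\ne T'$ and $Q*T=Q'*T'$. Both have positive priors and satisfy Assumptions 1 and 2.*

1. *Any $k\ge2$, where both laws always have a correct weighted vote and at least one mate.*
2. *Any $s\ge2$ and $k\ge4s$, where both laws always have at least $s$ mates. For $k=4s$, the equal-weight vote can also be made correct with probability arbitrarily close to one under both laws.*

In particular, two mates alone suffice when $k\le4$ and do not suffice when $k\ge8$.

### 4.2 Sample Complexity

Fix the clean labels and the neighbor lists, and draw the noisy labels independently through $T$. The lists must therefore be chosen without using these noisy labels. Let $Q_D$ be the empirical law of the $N$ clean tuples. Let $\Delta$ be the largest number of tuples containing any one example.

**Theorem 2.** *For $q,\sigma,\gamma>0$ there is $\varepsilon_0=\varepsilon_0(K,k,q,\sigma,\gamma)>0$ with the following property. Suppose that*

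- *the smallest singular value of $T$ is at least $\sigma$, and $T_{ii}-T_{ij}\ge\gamma$ for $j\ne i$;*
- *$\|Q_D-Q\|_1\le2\eta$ for some $Q\in\mathcal C$ with $\min_iQ(i,\dots,i)\ge q$.*

*If $\delta\in(0,1)$ and*
$$\varepsilon:=2\eta+\Big(1+\sqrt{\ln(1/\delta)}\Big)\sqrt{\frac{(k+1)\Delta}{N}}\le\varepsilon_0,$$
*then, with probability at least $1-\delta$,*
$$\max_{i,j}|\hat T_{ij}-T_{ij}|\le\frac{4K\varepsilon}{q\,\sigma^{k+1}}.$$

The proof is in Appendix C. The threshold $\varepsilon_0$ comes from compactness and is not explicit.

**Remark 1** (Comparison). The $N^{-1/2}$ bound of Zhu et al. assumes pure, disjoint triples and equal off-diagonal entries within each row of $T$. For bounded $\Delta$ and $\eta=0$, Theorem 2 gives the same rate without these restrictions. For $\mathcal C_{\rm vote}$, one may take $\eta$ to be the clean leave-one-out error of the $k$-NN rule, counting ties as errors. Mixed tuples that vote correctly do not contribute to $\eta$.

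## 5. Conclusions

High-order consensuses identify the transition matrix exactly even when neighborhoods mix classes in an unknown way. We have not determined the optimal share of mates, which lies asymptotically between $1/4$ and $1/3$. We have also not optimized the constant $1/2$ in half-pure clusterability. Efficient algorithms and an empirical study are left to future work.

## Proof Sketch for Theorem 1

**Step I: From consensuses to polynomials.** Two solutions differ by an invertible matrix $M=T'T^{-1}$. Row $j$ of $M$ defines a hyperplane, and column $j$ of $M^{-1}$ defines a polynomial. The mates force this polynomial to vanish repeatedly on that hyperplane.

**Step II: Count sign changes.** If the row has a negative entry, the hyperplane meets the positive orthant. Under the vote or share condition, Descartes' rule forces the column to have one sign on the support of the row.

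**Step III: Exchange the solutions.** The same restriction holds with $M$ and $M^{-1}$ exchanged. Together these exclude negative entries.

**Step IV: Half-pure laws.** Here the pure tuples dominate the polynomial at suitable points, which again excludes negative entries.

**Wrapping-up.** Both $M$ and $M^{-1}$ are stochastic, so $M$ is a permutation. Informativeness makes it the identity.

## References

- Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- de Juan, X., Mazuelas, S., Zhu, Y., and Scott, C. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
- Kruskal, J. B. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.
- Li, X., Liu, T., Han, B., Niu, G., and Sugiyama, M. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.
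- Lindsay, B. G. and Roeder, K. Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.*, 1993.
- Liu, Y., Cheng, H., and Zhang, K. Identifiability of label noise transition matrix. *ICML*, 2023.
- Lovitz, B. and Petrov, F. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma*, 2023.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Mesters, G. and Zwiernik, P. Non-independent components analysis. arXiv:2206.13668, 2022.
- Patrini, G., Rozza, A., Menon, A. K., Nock, R., and Qu, L. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- Pólya, G. and Szegő, G. *Problems and Theorems in Analysis II*. Springer, 1976.
- Ribot, A., Seigal, A., and Zwiernik, P. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525, 2025.
- Saha, S., Barbarino, G., and Gillis, N. Identifiability of nonnegative Tucker decompositions, Part I: Theory. arXiv:2505.12713, 2025.
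- Vandermeulen, R. A. and Saitenmacher, R. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164, 2022.
- Vandermeulen, R. A. and Scott, C. D. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- Wang, H. and Yuan, M. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606, 2026.
- Zhu, Z., Song, Y., and Liu, Y. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.
- Zhu, Z., Wang, J., and Liu, Y. Beyond images: Label noise transition matrix estimation for tasks with lower-quality features. *ICML*, 2022.

# Appendix

Section A proves Theorem 1, Section B proves Proposition 1, and Section C proves Theorem 2.

## A. Uniqueness of $T$

We use Descartes' rule of signs for real exponents.

**Lemma 1** (Pólya & Szegő, 1976, Part V). *Let $\lambda_1<\dots<\lambda_n$, and let $g(\theta)=\sum_rg_re^{\lambda_r\theta}$ have real coefficients, not all zero. The number of real zeros of $g$, counted with multiplicity, is at most the number of sign changes in $(g_1,\dots,g_n)$ after deleting zeros.*

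### Step I: From consensuses to polynomials

Let $(T',Q')$ be feasible, with priors $p'$ and $Q'*T'=Q*T$. Put $M=T'T^{-1}$. Then $M\mathbf 1=\mathbf 1$ and $Q=Q'*M$. For $z^1,\dots,z^k\in\mathbb R^K$, define
$$F_i(z^1,\dots,z^k)=\sum_{y\in[K]^k}Q(i,y)\prod_{t=1}^kz^t_{y_t},$$
and define $F'_j$ from $Q'$ in the same way. We abbreviate $F_i(z,\dots,z)$ to $F_i(z)$. Since every tuple has a mate, $F_i(z)=0$ whenever $z_i=0$. The identity $Q=Q'*M$ becomes
$$F_i(z^1,\dots,z^k)=\sum_jM_{ji}F'_j(Mz^1,\dots,Mz^k).\tag{2}$$

The matrix $M$ is invertible. Otherwise $Mu=0$ for some $u$ with a coordinate $u_i\ne0$. The vector $z=\mathbf 1-u/u_i$ then has $z_i=0$ and $Mz=M\mathbf 1$. By (2), $0=F_i(z)=F_i(\mathbf 1)=p_i$, a contradiction.

Write $W=M^{-1}$, so that $W\mathbf 1=\mathbf 1$. Inverting (2) gives
$$G_j(z^1,\dots,z^k):=\sum_iW_{ij}F_i(z^1,\dots,z^k)=F'_j(Mz^1,\dots,Mz^k).\tag{3}$$

If $Q\in\mathcal C_{\rm vote}$, the $F_i$ have disjoint sets of monomials. If $Q(i,\dots,i)>0$ for all $i$, the monomial $\prod_tz^t_i$ occurs in $F_i$ and in no other form. In either case the $F_i$ are linearly independent, so $G_j\ne0$ and hence $p'_j>0$. This justifies the last sentence of the theorem.

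From now on $G_j(\mathbf 1)=p'_j>0$ for all $j$. Since $Q'=Q*W$, everything proved in Steps I to IV also holds with $(Q,M)$ and $(Q',W)$ exchanged.

Fix $j$ and let $m$ be row $j$ of $M$. We record two facts.

**(V)** *Suppose $Q'$ always has at least $s$ mates. If $z^t(\theta)$ are smooth curves with $m\cdot z^t(0)=0$ for all $t$, then $G_j(z^1(\theta),\dots,z^k(\theta))$ vanishes to order at least $s$ at $\theta=0$.*

Indeed, every term on the right of (3) contains at least $s$ factors of the form $m\cdot z^t$. This always applies with $s=2$.

**(N)** *If $m$ has a negative entry, then column $j$ of $W$ has entries of both signs.*

The entries of $m$ sum to one, so $m$ has both signs and $m\cdot z=0$ for some strictly positive $z$. By (V), $\sum_iW_{ij}F_i(z)=0$. Each $F_i(z)$ is positive and the column is nonzero, which proves (N).

### Step II: Count sign changes

**Lemma 2.** *Let $\mathcal C$ be $\mathcal C_{\rm vote}$ or $\mathcal C_{\rm share}$. If $m_a>0>m_b$, then $W_{aj}W_{bj}>0$.*

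*Proof for $\mathcal C_{\rm vote}$.* Let $\omega$ be weights for $Q$. For a neighbor pattern $y$ of positive probability, let $v_i(y)$ be the vote totals and $h(y)$ the winner. The coefficient of $\prod_tz^t_{y_t}$ in $G_j$ is
$$\kappa(y)=W_{h(y),j}\,Q(h(y),y).$$
Let $S$ be the set of these patterns with $\kappa(y)\ne0$. It is nonempty because $G_j\ne0$.

We first isolate patterns that have the same totals for all classes in $O=[K]\setminus\{a,b\}$. Choose $\lambda_i>0$, $i\in O$, so that $d(y)=\sum_{i\in O}\lambda_iv_i(y)$ takes different values on different vectors $(v_i(y))_{i\in O}$. This is possible because there are finitely many such vectors. Let $S_0\subseteq S$ be the set where $d$ attains its minimum $d_0$ over $S$.

For small $\xi>0$, define $z^t$ as follows.

- If $\omega_t=0$, take a fixed strictly positive vector orthogonal to $m$.
- If $\omega_t>0$, set $z^t_i=\xi^{\lambda_i\omega_t}$ for $i\in O$ and $z^t_b=1$, and solve $m\cdot z^t=0$ for $z^t_a$. Then $z^t_a\to-m_b/m_a>0$ as $\xi\to0$.

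It follows that $\prod_tz^t_{y_t}=\xi^{d(y)}(\pi(y)+o(1))$ with $\pi(y)>0$.

Multiply coordinate $a$ of each $z^t$ by $e^{\omega_t\theta}$. By (V), the function
$$\theta\mapsto\sum_{y\in S}\kappa(y)\Big(\prod_tz^t_{y_t}\Big)e^{\theta v_a(y)}$$
and its derivative vanish at $0$. Divide both equalities by $\xi^{d_0}$ and let $\xi\to0$. We obtain $g(0)=g'(0)=0$ for
$$g(\theta)=\sum_{y\in S_0}\kappa(y)\pi(y)e^{\theta v_a(y)}.$$

On $S_0$, the totals $v_i$ for $i\in O$ are fixed, and therefore so is $v_a+v_b$. Thus $v_a$ determines the winner. Terms with the same exponent have the same sign, so $g\not\equiv0$.

As $v_a$ increases, the winner is first $b$, then one fixed class $o\in O$, and then $a$, where some stages may be absent. Lemma 1 requires at least two sign changes. Hence all three stages occur, and $W_{bj},W_{oj},W_{aj}$ alternate in sign. This gives $W_{aj}W_{bj}>0$. ∎

*Proof for $\mathcal C_{\rm share}$.* Write $s=s_k\ge2$ and suppose $W_{aj}W_{bj}\le0$. Then there is a set $I\subset[K]$ containing exactly one of $a,b$ such that $W_{ij}\ge0$ for $i\in I$ and $W_{ij}\le0$ for $i\notin I$.

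Take any strictly positive $z$ with $m\cdot z=0$. Obtain $z(\theta)$ by multiplying its coordinates in $I$ by $e^\theta$, and expand
$$G_j(z(\theta))=\sum_{r=0}^kg_re^{r\theta}.$$
Here $r$ counts the neighbors whose class is in $I$. A center in $I$ has $r\ge s$, and a center outside $I$ has $r\le k-s$. Hence $g_r\le0$ for $r<s$, and $g_r\ge0$ for $r>k-s$.

If $k<2s$, there is at most one sign change. Otherwise there are at most as many as in $(-1,g_s,\dots,g_{k-s},1)$. That number is odd and at most $k+2-2s$, so it is at most
$$2\lceil k/2\rceil+1-2s<s.$$
In both cases, (V) and Lemma 1 force $G_j(z(\theta))=0$ for all $\theta$.

As $z$ and $\theta$ vary, $z(\theta)$ covers every strictly positive $x$ for which $\sum_{i\in I}m_ix_i$ and $\sum_{i\notin I}m_ix_i$ have strictly opposite signs. This set is open. It is nonempty, as we see by taking $x_a=x_b=1$ and the other coordinates small. So the polynomial $x\mapsto G_j(x)$ vanishes identically, contradicting $G_j(\mathbf 1)>0$. ∎

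### Step III: Exchange the solutions

Let $\mathcal C$ be $\mathcal C_{\rm vote}$ or $\mathcal C_{\rm share}$. Applying Lemma 2 to all pairs $a,b$, and then exchanging the solutions, gives two statements.

1. If row $j$ of $M$ has a negative entry, the numbers $W_{ij}$, over all $i$ with $M_{ji}\ne0$, are nonzero and have one sign.
2. If row $i$ of $W$ has a negative entry, the numbers $M_{ji}$, over all $j$ with $W_{ij}\ne0$, are nonzero and have one sign.

The common sign in statement 1 is negative. Indeed, (N) gives an $i$ with $W_{ij}<0$, and statement 2 for this $i$ gives $M_{ji}\ne0$. By symmetry, the common sign in statement 2 is also negative.

Now suppose row $j$ of $M$ has a negative entry, and choose $a$ with $M_{ja}>0$. Statement 1 gives $W_{aj}<0$. Statement 2 for row $a$ then gives $M_{ja}<0$, a contradiction. Hence $M\ge0$.

### Step IV: Half-pure laws

Let $\mathcal C=\mathcal C_{\rm pure}$. Write $e_i$ for the standard basis vectors, and again $m$ for row $j$ of $M$.

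**(a) $M_{ji}=0$ if and only if $W_{ij}=0$.** If $m_i=0$, then (V) gives $0=G_j(e_i)=W_{ij}Q(i,\dots,i)$, so $W_{ij}=0$. The converse follows by symmetry.

**(b) If $m_am_b<0$, then $|m_a|>\frac67|m_b|$.** Suppose $\tau=|m_a|/|m_b|\le6/7$, and put $\varphi_i(\theta)=F_i(e_a+\tau e^\theta e_b)$. These functions are positive for $i\in\{a,b\}$ and zero otherwise. By (V), $W_{aj}\varphi_a+W_{bj}\varphi_b$ and its derivative vanish at $0$. Both coefficients are nonzero by (a). Therefore
$$\frac{\varphi_a'(0)}{\varphi_a(0)}=\frac{\varphi_b'(0)}{\varphi_b(0)}\ge2,$$
where the inequality holds because a center of class $b$ has two mates.

Let $r(y)=\#\{t:y_t\ne a\}$. Over integers $r\ge0$, the maximum of $(r-2)(6/7)^r$ is $6(6/7)^8<1.75$. Separating the pure tuple from the others gives
$$2\varphi_a(0)-\varphi_a'(0)=\sum_{y\in\{a,b\}^k}Q(a,y)(2-r(y))\tau^{r(y)}\ge p_a-1.75\,\frac{p_a}2>0.$$
This is a contradiction.

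**(c) A row with a negative entry has exactly two nonzero entries.** Otherwise choose three nonzero entries that include both signs. Name their indices $a,b,l$ so that $|W_{aj}|p_a$ is the largest of the three values $|W_{ij}|p_i$, and so that $m_am_b<0$. The sign of $m_l$ is opposite to that of $m_a$ or of $m_b$. By (b), $|m_b|>\frac67|m_a|$ and $|m_l|>\frac{36}{49}|m_a|$. Hence
$$\tau:=\frac{|m_a|}{|m_b|+|m_l|}<\frac{49}{78}<0.63.$$

Set $z_a=1$ and $z_i=-\tau\operatorname{sign}(m_am_i)$ for $i\in\{b,l\}$, with all other coordinates zero. Then $m\cdot z=0$. Multiply $z_b$ and $z_l$ by $e^\theta$, and let $g(\theta)$ be the resulting value of $G_j$. By (V),
$$0=2g(0)-g'(0)=\sum_{i\in\{a,b,l\}}W_{ij}B_i,\qquad B_i=\sum_yQ(i,y)(2-r(y))\prod_tz_{y_t}.$$

For integers $r\ge2$ we have $(r-2)\tau^r\le2(0.63)^4<0.32$. Thus $|2-r|\tau^r\le0.63$ for all $r\ge1$. The pure tuple contributes at least $p_a$ to $B_a$, so
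$$B_a\ge p_a-0.63\,p_a/2=0.685\,p_a.$$
Centers of class $b$ or $l$ have $r(y)\ge2$, so $|B_b|\le0.32\,p_b$ and $|B_l|\le0.32\,p_l$. It follows that $0.685\,|W_{aj}|p_a\le0.64\,|W_{aj}|p_a$. This is impossible, since $W_{aj}\ne0$ by (a).

**(d) $M\ge0$.** By (c), a row with a negative entry has nonzero entries $m_a=1+d$ and $m_b=-d$. By (b), $d>6$. By symmetry, every negative entry of $W$ is also below $-6$. By (a) and (N), $W_{aj}$ and $W_{bj}$ have opposite signs. So the two terms of
$$1=(MW)_{jj}=m_aW_{aj}+m_bW_{bj}$$
have the same sign, and one of them exceeds $36$ in absolute value. This is a contradiction.

### Wrapping-up: Unique $T$

In all three families $M\ge0$, and by symmetry $W\ge0$. A nonnegative matrix with a nonnegative inverse has exactly one nonzero entry in each row and column. Since $M\mathbf 1=\mathbf 1$, it is a permutation matrix.

Thus row $j$ of $T'=MT$ equals some row $i$ of $T$. By Assumption 2, its unique maximum is in position $i$. Feasibility puts a maximum in position $j$, so $i=j$. Therefore $M=I$, $T'=T$ and $Q'=Q$. ∎

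## B. Proof for Proposition 1

It suffices to treat $K=2$. Further classes can be added to both models with noiseless labels, pure tuples and matching priors.

**Part 1.** This extends the two-label ambiguity of Liu et al. (2023). Take
$$T=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},\quad p=(\tfrac12,\tfrac12),\qquad T'=\begin{pmatrix}5/8&3/8\\0&1\end{pmatrix},\quad p'=(\tfrac45,\tfrac15).$$
In each model let $Y_1=Y_0$, and draw the other neighbors independently from the prior. The vote with weights $(1,0,\dots,0)$ is always correct. In both models each noisy label equals $2$ with probability $1/2$, and $\mathbb P(\widetilde Y_0=\widetilde Y_1=2)=5/16$. These numbers determine the noisy law.

**Part 2.** Identify a row $(t_1,t_2)$ with the linear form $t_1x+t_2y$. For small $\epsilon>0$, put $a=x+\epsilon y$ and $b=\epsilon x+y$. Let $T$ have rows $x$ and $b/(1+\epsilon)$. Let $T'$ have rows $a/(1+\epsilon)$ and $y$. These matrices are distinct, nonsingular and informative.

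We use laws that are exchangeable in the neighbors. Let $f_i$ be the sum, over clean patterns with center $i$, of the pattern's probability times the product of its neighbors' row forms. The noisy law is determined by the two forms $\Phi_j=\sum_iT_{ij}f_i$. Conversely, any two nonzero forms of degree $k$ with nonnegative coefficients in the row forms define such a law, after a common normalization. This law always has $s$ mates if each $f_i$ is divisible by the $s$-th power of row $i$.

Fix $L>s$ and define
$$u(x,y)=x^s\Big(y^s+L\sum_{r=1}^sx^ry^{s-r}\Big),\qquad v(x,y)=u(y,x),\qquad H=a^{k-3s}b^s.$$
For the two models, set
$$f_1=(1-\epsilon^2)Hu,\qquad f_2=(1+\epsilon)H(v+\epsilon u),$$
$$f_1'=(1+\epsilon)H(u+\epsilon v),\qquad f_2'=(1-\epsilon^2)Hv.$$
Both give $\Phi_1=H(u+\epsilon v)$ and $\Phi_2=H(v+\epsilon u)$, so their normalizing constants also agree. Since $k\ge4s$, the forms $f_1,f_2,f_1',f_2'$ are divisible by $x^s,b^s,a^s,y^s$, respectively.

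It remains to check nonnegativity. Since $a=(1-\epsilon^2)x+\epsilon b$ and $b=(1-\epsilon^2)y+\epsilon a$, the form $H$ has nonnegative coefficients in both bases $(x,b)$ and $(a,y)$. Now substitute $y=b-\epsilon x$. All coefficients of $u/x^s$ are positive at $\epsilon=0$, and hence for small $\epsilon$. The coefficient of $x^rb^{2s-r}$ in $v+\epsilon u$ is
$$\begin{cases}L+O(\epsilon),&r<s,\\ 1+O(\epsilon),&r=s,\\ (L-s)\epsilon+O(\epsilon^2),&r=s+1,\\ L\epsilon+O(\epsilon^2),&s+2\le r\le2s.\end{cases}$$
These are positive for small $\epsilon$. Exchanging $x$ and $y$ handles $v$ and $u+\epsilon v$ in the basis $(a,y)$.

Finally, let $k=4s$ and $\epsilon\to0$. In both models the two forms tend to $x^sy^su$ and $x^sy^sv$. In this limit the equal-weight vote fails only on the tie $x^{2s}y^{2s}$, which has probability $1/(1+sL)$. Choosing $L$ large and then $\epsilon$ small proves the last claim. ∎

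## C. Proof for Theorem 2

**Concentration.** Each tuple consists of distinct examples, so $\mathbb E\hat c=Q_D*T$. Write $\hat c-\mathbb E\hat c=N^{-1}\sum_n\zeta_n$, where $\zeta_n$ is the centered indicator vector of the $n$-th noisy tuple. Then $\mathbb E\|\zeta_n\|_2^2\le1$. Disjoint tuples are independent, and each tuple meets at most $(k+1)\Delta$ tuples. Hence $Z=\|\hat c-\mathbb E\hat c\|_2$ satisfies $\mathbb EZ^2\le(k+1)\Delta/N$.

If example $n$ lies in $d_n$ tuples, changing its noisy label changes $Z$ by at most $b_n=\sqrt2\,d_n/N$. Since $\sum_nd_n=(k+1)N$, we have $\sum_nb_n^2\le2(k+1)\Delta/N$. The bounded differences inequality (McDiarmid, 1989) states that
$$\mathbb P(Z>\mathbb EZ+t)\le\exp\Big(-2t^2\Big/\sum_nb_n^2\Big).$$
Also $\|(Q_D-Q)*T\|_2\le\|Q_D-Q\|_1\le2\eta$. So with probability at least $1-\delta$ we have $\|\hat c-Q*T\|_2\le\varepsilon$. Since $(T,Q)$ is feasible, on this event
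$$\|\hat Q*\hat T-Q*T\|_2\le2\varepsilon.\tag{4}$$

**Localization.** Write $\hat TT^{-1}=I+A$ and $\alpha=\max_{l,i}|A_{li}|$. We claim that, for a suitable $\varepsilon_0$, inequality (4) with $\varepsilon\le\varepsilon_0$ implies
$$K(k+1)^2\alpha\le q/4\qquad\text{and}\qquad\min_l\hat Q(l,\dots,l)\ge3q/4.\tag{5}$$
The pairs $(T,Q)$ allowed by $q,\sigma,\gamma$ form a compact set, as do the feasible pairs. If the claim failed, there would be a convergent sequence of counterexamples with $\varepsilon\to0$. The two limiting pairs would have the same consensuses, so they would coincide by Theorem 1, including its last sentence. Then (5) would hold far along the sequence, a contradiction.

**Linearization.** Applying $T^{-1}$ in each of the $k+1$ positions of (4) gives
$$\|\hat Q*(I+A)-Q\|_2\le2\varepsilon\sigma^{-(k+1)}.$$
Consider the entry $(i,l,\dots,l)$ with $i\ne l$, where both $Q$ and $\hat Q$ vanish. Expand this entry of $\hat Q*(I+A)$ in powers of $A$.

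- The linear term from the center is $\hat Q(l,\dots,l)A_{li}$.
- The linear terms from the neighbors vanish, since they involve tuples with at most one mate.
- The remainder has absolute value at most $(1+\alpha)^{k+1}-1-(k+1)\alpha\le(k+1)^2\alpha^2$, because $(k+1)\alpha\le1$.

Let $\beta=\max_{l\ne i}|A_{li}|$. The rows of $A$ sum to zero, so $\alpha\le K\beta$. By (5),
$$\tfrac34q\beta\le2\varepsilon\sigma^{-(k+1)}+\tfrac14q\beta,$$
and hence $\beta\le4\varepsilon/(q\sigma^{k+1})$. Finally, $\hat T-T=AT$ gives
$$|\hat T_{lj}-T_{lj}|=\Big|\sum_{i\ne l}A_{li}(T_{ij}-T_{lj})\Big|\le K\beta.\qquad∎$$
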